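# SHARP CONVERGENCE LIMITS OF ADAPTIVE CRITIC BASED LINEAR QUADRATIC CONTROL WITH AN INEXACT CONTROLLER JACOBIAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-state equation of an adaptive critic contains the Jacobian of the controller. The Jacobian terms cancel at the optimum and are often omitted. We determine how large a relative error $\delta$ in this Jacobian can be tolerated. The setting is the discrete linear quadratic regulator with linear networks and a critic trained to convergence in every cycle.

Let $s^2>1$ bound $1+\|R^{-1/2}B^TPBR^{-1/2}\|$, where $P$ is the Riccati solution. If $\delta<1/(1+s)$, suitably damped training converges locally in every dimension. If $1/(1+s)<\delta\le1$, there is a stable plant on which training diverges for every positive learning rate, from gains arbitrarily near the optimum.

When the Jacobian is scaled by $1-\delta$, the best worst-case local rate of methods that combine past updates linearly is exactly $\min\{1,\delta s/(1-\delta)\}$. This lower bound uses plants with uncontrollable stable modes, whose order grows with the number of cycles. Finally, for every $\delta\in(0,1]$, training with small learning rates can lose closed-loop stability.

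## 1 Introduction

An adaptive critic alternates between training a critic network, which outputs the co-state, and an action network, which outputs the control. Liu and Balakrishnan [1] gave convergence conditions for both inner iterations on linear problems. They also identified the alternation with Hewer's algorithm [2], which converges from every stabilizing gain, keeps every gain stabilizing, and is locally quadratic.

Their critic equation uses the exact Jacobian $\partial u/\partial x$. That Jacobian multiplies the residual of the optimality equation, so the optimal controller remains a fixed point when the Jacobian is wrong or absent. It is omitted in later adaptive critic designs [3], in modified backpropagation through time [4], in the decoupled policy gradient [5], and in the lean adjoint [6]. We ask how far the conclusions of [1] extend to such critics.

The closest earlier work is that of Schnell and Thuerey [4]. They observe that omitting the Jacobian produces a rotating vector field, and that rotation can defeat a momentum method. You, Liu and Abraham [5] report that the modified field usually makes an acute angle with the true gradient. Robustness results for policy iteration [7][8] treat sufficiently small additive evaluation errors. The divergence examples in [9] and [10] concern function approximation and critic or actor step sizes. We know of no earlier sharp tolerance or rate for errors in the controller Jacobian.

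We prove local convergence below the threshold $\delta=1/(1+s)$ in Claim 3, and matching lower bounds in Claim 5. The threshold corresponds to the classical guaranteed gain reduction margin of the regulator [11][12]. That margin explains why the *inner* critic iteration converges below the threshold. Our lower bounds concern the *alternation*: in those examples the plant and all closed loops are stable, and all inner iterations converge. Claim 6 gives a small controllable example, and Claim 7 shows that the global guarantees of [1] fail for arbitrarily small errors.

Two ideas are borrowed. In recursive identification, neglecting a derivative through a feedback loop is known to lead to a positive real condition [13]. Placing eigenvalues on a circle is a standard way to slow down Krylov methods [14]. Our main construction, Claim 4, shows that adaptive critics realize the required eigenvalues exactly.

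## 2 Background

### 2.1 The Regulator Problem

The plant and cost are

$$x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k\ge0}(x_k^TQx_k+u_k^TRu_k). \tag{1}$$

Here $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(Q,A)$ is detectable. Replacing $u$ by $R^{1/2}u$, we take $R=I$. A matrix is *stable* if its spectral radius $\rho$ is less than one. Unmarked matrix norms are spectral norms.

Let $P$ be the stabilizing Riccati solution and put

$$W=I+B^TPB,\qquad K_*=-W^{-1}B^TPA,\qquad S=A+BK_*.$$

Then

$$K_*+B^TPS=0,\qquad P=Q+K_*^TK_*+S^TPS. \tag{2}$$

For complex vectors $x,u$ and $x^+=Ax+Bu$, completing the square gives

$$x^HQx+|u|^2+(x^+)^HPx^+-x^HPx=(u-K_*x)^HW(u-K_*x). \tag{3}$$

If $x_0$ has zero mean and identity covariance, the expected excess cost of a stabilizing gain $K$ is therefore

$$\mathcal E(K)=\sum_{k\ge0}\|W^{1/2}(K-K_*)(A+BK)^k\|_F^2. \tag{4}$$

For $s>1$, let $\mathcal P(s)$ be the class of problems, of all dimensions, with $\|W\|\le s^2$. Condition (21) of [1] for the unrelaxed action iteration, evaluated at the optimum, says that $\|W\|<2$.

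### 2.2 Training with an Inexact Jacobian

As in [1], the control is $u=Kx$ and the co-state is $Gx$. We replace the Jacobian $K$ in Eq. (10) of [1] by $J=(I-\Delta)K$, where the real matrix $\Delta$ is the relative error. The critic iteration becomes

$$G_{n+1}=Q+J^TK+(A+BJ)^TG_n(A+BK). \tag{5}$$

The case $\Delta=0$ is that of [1], and $\Delta=I$ omits the Jacobian. If

$$\rho(A+BJ)\,\rho(A+BK)<1, \tag{6}$$

then (5) converges to its unique fixed point $G=G(K)$, which need not be symmetric. With $\Phi=K+B^TG(A+BK)$, the fixed point equation reads

$$G=Q+K^TK+(A+BK)^TG(A+BK)-K^T\Delta^T\Phi. \tag{7}$$

The relaxed action iteration is

$$L_{n+1}=(1-\alpha)L_n-\alpha B^TG(A+BL_n),\qquad L_0=K. \tag{8}$$

We call $K$ *admissible* if $A+BK$ is stable, (6) holds, and all eigenvalues of $I+B^TGB$ have positive real part. In that case, for small $\alpha>0$, (8) converges to $K-D(K)$, where

$$D(K)=(I+B^TGB)^{-1}\Phi.$$

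The admissible gains form an open set on which $D$ is smooth. If (6) holds at $K_*$, then (2) and (7) give $G(K_*)=P$. Thus $K_*$ is admissible and $D(K_*)=0$.

The successive iteration with learning rate $\eta$ is

$$K_{j+1}=K_j-\eta D(K_j). \tag{9}$$

The procedure of [1] has $\eta=1$. More generally, a *span method* is any rule with

$$K_{j+1}\in K_0+\operatorname{span}_{\mathbb R}\{D(K_0),\dots,D(K_j)\}. \tag{10}$$

The coefficients may be chosen with full knowledge of the problem. This includes variable learning rates, momentum and Anderson acceleration. For a single input it also includes stopping (8) early, since $L_n-K$ is then a scalar multiple of $D(K)$.

## 3 Mathematical Analysis of the Convergence Limits

### 3.1 Convergence of the Inner Iterations

Define

$$w(z)=I+zK_*(I-zS)^{-1}B,\qquad \nu(z)=I+\Delta(w(z)-I)=\sum_{k\ge0}\nu_kz^k.$$

Both functions are analytic on a neighborhood of the closed unit disc. The identity $\det(I+XY)=\det(I+YX)$ gives

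$$\det\big(I-z[A+B(I-\Delta)K_*]\big)=\det(I-zS)\det\nu(z). \tag{11}$$

Our first claim is the classical return difference argument [11][12].

**Claim 1:** *For a problem in $\mathcal P(s)$ and $|z|\le1$, we have $\|w(z)W^{-1/2}\|\le1$. If $\|\Delta\|(1+s)<1$, then $K_*$ is admissible.*

**Proof:** For $|z|=1$ and a vector $v$, put $x=z(I-zS)^{-1}Bv$ and $u=K_*x+v=w(z)v$. Then $Ax+Bu=x/z$, so (3) becomes

$$x^HQx+|w(z)v|^2=v^HWv. \tag{12}$$

This proves the bound on the circle, and the maximum principle extends it to the disc. Consequently $\|\nu(z)-I\|\le\|\Delta\|(1+s)$. If this is less than one, (11) has no zeros in the closed disc. Hence $A+B(I-\Delta)K_*$ is stable and (6) holds. ∎

### 3.2 Convergence of the Successive Iteration

For a real matrix power series $h(z)=\sum h_kz^k$ analytic near the closed disc, write

$$T_h(Y)=\sum_{k\ge0}h_k^TYS^k.$$

**Claim 2:** *If $K_*$ is admissible, the derivative $M=D'(K_*)$ is invertible and*

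$$M^{-1}(E)=W^{-1}T_\nu(WE). \tag{13}$$

*For a single input, the eigenvalues of $M$ are $1/\nu(\sigma)$, where $\sigma$ runs over the eigenvalues of $S$.*

**Proof:** Let a dot denote differentiation at $K_*$ in the direction $E$. By (2) and (7),

$$\dot G=S^T\dot GS-K_*^T\Delta^T\dot\Phi,\qquad \dot\Phi=WE+B^T\dot GS.$$

The first equation gives $\dot G=-\sum_k(S^T)^kK_*^T\Delta^T\dot\Phi S^k$. Since $\nu_0=I$ and $\nu_{k+1}=\Delta K_*S^kB$, the second becomes $T_\nu(\dot\Phi)=WE$. Also $\dot\Phi=WM(E)$, because $\Phi(K_*)=0$. This proves (13). For a single input, (13) reads $M^{-1}(E)=E\nu(S)$. ∎

For $0\le\delta\le1$ put

$$\theta=\frac{\delta s}{1-\delta},$$

with $\theta=\infty$ at $\delta=1$. Then $\theta<1$ exactly when $\delta(1+s)<1$.

**Claim 3:** *Let $\delta(1+s)<1$ and fix a problem in $\mathcal P(s)$.*

*(a) Suppose $\|\Delta\|\le\delta$ and*

$$0<\eta<2\big(1-\delta(1+s)\big). \tag{14}$$

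*For all $K_0$ near enough to $K_*$, the iterates (9) are admissible and converge geometrically to $K_*$.*

*(b) Suppose $\Delta=\delta I$ and $\eta=(1-\delta)(1-\theta^2)$. For every $\tau>\theta$ and all $K_0$ near enough to $K_*$,*

$$\mathcal E(K_j)\le\tau^{2j}\mathcal E(K_0)\qquad(j\ge0).$$

**Proof:** Introduce the Hilbert norm $\|Y\|_S^2=\sum_{l\ge0}\|YS^l\|_F^2$. If $y_l=YS^l$, then $T_h(Y)S^l=\sum_kh_k^Ty_{l+k}$. Extend $y_l$ by zero to $l<0$. Parseval's identity, applied to this convolution, gives

$$\|T_h(Y)\|_S\le\max_{|z|=1}\|h(z)\|\,\|Y\|_S. \tag{15}$$

For (a), measure $E$ by $\|WE\|_S$. Claim 1, (13) and (15) give

$$\|M^{-1}-cI\|\le r \tag{16}$$

in the induced norm, with $c=1$ and $r=\delta(1+s)$.

For (b), measure $E$ by $\|W^{1/2}E\|_S$. In the coordinate $Y=W^{1/2}E$, the operator $M^{-1}$ is $T_h$ with

$$h=(1-\delta)I+\delta W^{1/2}wW^{-1/2}.$$

So (16) holds with $c=1-\delta$ and $r=\delta s$. In both cases $c-r=1-\delta(1+s)>0$.

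In any real Hilbert space,

$$|cy-(c^2-r^2)x|^2-r^2|y|^2=(c^2-r^2)\big(|y-cx|^2-r^2|x|^2\big).$$

Taking $x=My$ turns (16) into

$$\Big\|M-\frac{c}{c^2-r^2}I\Big\|\le\frac{r}{c^2-r^2}. \tag{17}$$

The triangle inequality now yields

$$\|I-\eta M\|\le\max\Big\{\Big|1-\frac{\eta}{c-r}\Big|,\ \Big|1-\frac{\eta}{c+r}\Big|\Big\}.$$

The right side is less than one under (14). In case (b), $\eta=(c^2-r^2)/c$, and the right side equals $r/c=\theta$.

Since $D(K_*+E)=M(E)+O(\|E\|^2)$, a small ball of admissible gains is invariant. On it the error contracts by a factor as close to this bound as we wish. Finally, (4) gives $\mathcal E(K_*+E)=(1+o(1))\|W^{1/2}E\|_S^2$. Thus in case (b) we have $\mathcal E(K_{j+1})\le\tau^2\mathcal E(K_j)$ on a small enough ball. ∎

### 3.3 Plants with Prescribed Training Dynamics

In Sections 3.3–3.6 there is one input and $\Delta=\delta\in(0,1]$, so that $\nu=1-\delta+\delta w$. Claims 1 and 2 confine the eigenvalues of $M^{-1}$ to the closed disc with center $1-\delta$ and radius $\delta s$. We show that essentially nothing else restricts them. Let

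$$\mathcal M=\{\mu\in\mathbb C\setminus\{0\}:\ 0<|1/\mu-(1-\delta)|<\delta s\}.$$

**Claim 4:** *Let $\mu_1,\dots,\mu_N\in\mathcal M$. There are a single-input problem with $A$ stable, $Q\succ0$ and $W=s^2$, and a real-linear injection $\iota$ of $\mathbb C^N$ into the space of gains, with the following property. For every $e\in\mathbb C^N$, the gain $K=K_*+\iota(e)$ is admissible, and*

$$B^TG(K)B=s^2-1,\qquad D(K)=\iota(\mu_1e_1,\dots,\mu_Ne_N),\qquad \mathcal E(K)=\sum_l|e_l|^2. \tag{18}$$

**Proof:** *Step 1: choice of $w$.* Put

$$\Omega=\{|\zeta|<s\}\setminus\{0,\,1-1/\delta\},\qquad \zeta_l=\frac{1/\mu_l-(1-\delta)}{\delta}.$$

The bounded domain $\Omega$ contains $1$ and all the $\zeta_l$. By the uniformization theorem, there is a unique holomorphic covering map $\Psi$ from the unit disc onto $\Omega$ with $\Psi(0)=1$ and $\Psi'(0)>0$. Since $\Omega$ is symmetric about the real axis, uniqueness shows that $\Psi$ has real Taylor coefficients.

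Choose $a\in(0,1)$ so that $\Psi(az)$ takes every value $\zeta_l$ in $|z|<1$. The Taylor polynomials of $1/\Psi(az)$ converge uniformly on the closed disc, and their reciprocals converge uniformly to $\Psi(az)$. By compactness and Hurwitz's theorem, a Taylor polynomial $f$ of sufficiently high order $d$ has these properties:

- $f$ is real, $f(0)=1$, and $f$ has no zeros in the closed disc;
- $1/f$ maps the closed disc into $\Omega$;
- $1/f(\sigma_l)=\zeta_l$ for some points $\sigma_l$ with $|\sigma_l|<1$.

*Step 2: a delay line with $w=1/f$.* On the unit circle $s^2|f|^2>1$. For small $\varepsilon>0$, the Fejér–Riesz theorem gives a real polynomial $q$ of degree at most $d$ with

$$1+\varepsilon(d+1)+|q(z)|^2=s^2|f(z)|^2\qquad(|z|=1).$$

Let $A_1$ be the lower shift on $\mathbb R^{d+1}$ and $B_1$ the first basis vector. Let $Q_1=\mathbf q\mathbf q^T+\varepsilon I$, where $\mathbf q$ is the coefficient vector of $q$. Denote the Riccati solution, optimal gain and optimal closed loop of this problem by $P_1$, $F$ and $S_1$.

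The relation $A_1x+B_1u=x/z$ forces $x=(z,\dots,z^{d+1})^Tu$. Hence (12) reads $s^2|fw|^2=W$ on the circle. Taking $\Delta=1$ in (11) gives $w=1/\det(I-zS_1)$, so $fw$ is analytic and has no zeros on the closed disc. Having constant modulus on the boundary, it is constant. Its value at zero is one, so

$$w=1/f,\qquad W=s^2.$$

By the choice of $\Omega$, the function $\nu$ has no zeros in the closed disc. By (11), $A_1+(1-\delta)B_1F$ is stable.

*Step 3: added modes.* Identify real row vectors of length $2N$ with $\mathbb C^N$. Let $A_2$ be the real block diagonal matrix for which $y\mapsto yA_2$ multiplies the $l$-th complex coordinate by $\sigma_l$. Set

$$A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&0\\0&I\end{pmatrix}.$$

Then $K_*=(F,0)$, and $w$ and $W$ are unchanged.

Let $K=(F,y)$, with $y$ arbitrary. Both $A+BK$ and $A+(1-\delta)BK$ are block upper triangular with stable diagonal blocks, so (6) holds. The $(1,1)$ block of (5) is the critic iteration for the delay line at its optimal gain. Therefore $G_{11}=P_1$ and $1+B^TGB=s^2$, and $K$ is admissible.

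By (2), $\Phi=(0,\phi)$ with $\phi=s^2y+B_1^TG_{12}A_2$. Again by (2), the $(1,2)$ block of (7) is

$$G_{12}=F^Ty+S_1^T(P_1B_1y+G_{12}A_2)-\delta F^T\phi=S_1^TG_{12}A_2-\delta F^T\phi.$$

Thus $G_{12}=-\delta\sum_k(S_1^T)^kF^T\phi A_2^k$. Substitution gives $\phi\,\nu(A_2)=s^2y$, that is,

$$D(K)=(0,\;y\,\nu(A_2)^{-1}).$$

Since $\nu$ has real coefficients, this multiplies $y_l$ by $1/\nu(\sigma_l)=\mu_l$.

Finally, $(K-K_*)(A+BK)^k=(0,yA_2^k)$, so

$$\mathcal E(K)=s^2\sum_l\frac{|y_l|^2}{1-|\sigma_l|^2}.$$

Define $\iota(e)=(0,y)$ with $y_l=e_l\sqrt{1-|\sigma_l|^2}/s$. ∎

### 3.4 Lower Bounds for the Successive Iteration

Equation (18) has no remainder term, so it describes entire training runs.

**Claim 5:** *Let $s>1$ and $\Delta=\delta\in(0,1]$. Each statement below holds for some single-input problem in $\mathcal P(s)$ with $A$ stable and $Q\succ0$, from initial gains $K_0\ne K_*$ arbitrarily near $K_*$. All iterates are admissible.*

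*(a) Given $\eta>\max\{0,\,2(1-\delta(1+s))\}$, iteration (9) has $\mathcal E(K_j)\to\infty$. If $\delta(1+s)>1$, one problem does this for all learning rates $\eta_j\ge0$ with $\sum\eta_j=\infty$.*

*(b) Given $N$ and $0<\tau<\min\{1,\theta\}$, every span method has*

$$\mathcal E(K_j)\ge(1-\tau^2)\,\tau^{2j}\,\mathcal E(K_0)\qquad(j<N).$$

*(c) Given $N$, if $\delta(1+s)>1$, every span method has*

$$\mathcal E(K_j)\ge\mathcal E(K_0)\qquad(j<N).$$

**Proof:** (a) Choose a real $\xi\notin\{0,1-\delta\}$ slightly larger than $1-\delta(1+s)$, with $\xi<\eta/2$. Apply Claim 4 with $N=1$ and $\mu_1=1/\xi$. Each cycle multiplies $e$ by $1-\eta/\xi$, which has modulus greater than one. If $\delta(1+s)>1$, choose $\xi<0$. Then $\prod_j(1+\eta_j/|\xi|)=\infty$.

For (b) and (c), start from $K_0=K_*+\iota(t,\dots,t)$ with any real $t\ne0$. By induction from (10) and (18), the coordinates of $K_j-K_*$ are $t\,\pi_j(\mu_l)$, for a polynomial $\pi_j$ of degree at most $j$ with $\pi_j(0)=1$. Hence

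$$\frac{\mathcal E(K_j)}{\mathcal E(K_0)}=\frac1N\sum_{l=1}^N|\pi_j(\mu_l)|^2. \tag{19}$$

Let $\omega_1,\dots,\omega_N$ be the $N$-th roots of unity.

(b) If $\delta=1$, the assertion follows from (c). Otherwise, inversion maps the circle $|\xi-(1-\delta)|=\tau(1-\delta)$ onto the circle with center $\mu_0=1/((1-\delta)(1-\tau^2))$ and radius $\tau\mu_0$. This circle lies in $\mathcal M$ because $\tau<\theta$.

Take $\mu_l=\mu_0(1+\tau\omega_l)$ and write

$$\pi_j(\mu_0(1+\tau\omega))=\sum_{k=0}^ja_k\omega^k.$$

For $j<N$, discrete Fourier orthogonality shows that (19) equals $\sum|a_k|^2$. The condition $\pi_j(0)=1$ says $\sum a_k(-1/\tau)^k=1$. By the Cauchy–Schwarz inequality,

$$\sum|a_k|^2\ge\Big(\sum_{k=0}^j\tau^{-2k}\Big)^{-1}\ge(1-\tau^2)\tau^{2j}.$$

(c) Now $\delta s>1-\delta$, so $\mathcal M$ contains the circle $|\mu|=b$ for large $b$. Take $\mu_l=b\omega_l$ and write $\pi_j(b\omega)=\sum a_k\omega^k$. Then (19) equals $\sum|a_k|^2\ge|a_0|^2=1$. ∎

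Part (a) shows that the bound in (14) cannot be increased. Parts (b) and (c), together with Claim 3(b), show that the best dimension-independent local rate for $\sqrt{\mathcal E}$ among span methods is

$$\min\Big\{1,\ \frac{\delta s}{1-\delta}\Big\}.$$

Below the threshold a constant learning rate attains it. At or above the threshold, the rate $1$ is attained by not moving.

### 3.5 A Smallest Example Without the Jacobian

**Claim 6:** *Consider single-input problems with $\rho(A)\le1$, and let $\Delta=1$. With at most two states, (9) converges locally for all sufficiently small $\eta>0$. With three states, there is a controllable problem with $W<2$ for which $K_*$ is an unstable fixed point of (9) for every $\eta>0$.*

**Proof:** The gain $K_*$ is admissible because $\rho(A)\rho(S)<1$. By Claim 2 and (11), the eigenvalues of $M^{-1}$ are

$$w(\sigma)=\frac{\det(I-\sigma A)}{\det(I-\sigma S)},\qquad \sigma\in\operatorname{spec}S.$$

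For real $\sigma$ both determinants are positive.

Suppose there are two states and $\sigma$ is not real. The denominator is then $(1-\sigma^2)(1-|\sigma|^2)$. By the stability triangle for real quadratics, $\det(I-zA)$ is a convex combination of $(1-z)^2$, $(1+z)^2$ and $1-z^2$. So $(1-|\sigma|^2)w(\sigma)$ is a convex combination of

$$\frac{1-\sigma}{1+\sigma},\qquad\frac{1+\sigma}{1-\sigma},\qquad1.$$

All three have positive real part. Hence $\rho(I-\eta M)<1$ for small $\eta>0$.

For three states take the triple integrator

$$A=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad Q=\frac1{5100}\begin{pmatrix}4&0&50\\0&3&0\\50&0&890\end{pmatrix}\succ0.$$

Substitution in (2) verifies

$$P=\frac1{5100}\begin{pmatrix}26&70&200\\70&510&1100\\200&1100&4900\end{pmatrix},\quad K_*=-(0.02,\ 0.13,\ 0.6),\quad W=\frac{100}{51}.$$

The eigenvalues of $S$ are $0.6$ and $0.9\pm0.2i$. At $\sigma=0.9+0.2i$,

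$$\frac1{w(\sigma)}=\frac{(1+\sigma)(1-|\sigma|^2)(1-0.6\sigma)}{(1-\sigma)^2}=-1.29+2.4i.$$

Thus $\rho(I-\eta M)>1$ for every $\eta>0$. ∎

### 3.6 Loss of the Global Guarantees

With an exact Jacobian, the critic converges for every stabilizing gain. For $Q\succ0$, iteration (9) also preserves stability for all $\eta\in(0,1]$ [2][15]. Neither statement survives an arbitrarily small error.

**Claim 7:** *Let $s>1$ and $\Delta=\delta\in(0,1]$. Each statement below holds for some controllable single-input problem in $\mathcal P(s)$ with three states, $A$ stable and $Q\succ0$.*

*(a) There are $\eta_0>0$ and a nonempty open set of admissible initial gains from which training reaches a non-stabilizing gain in finitely many cycles, whenever $0\le\eta_j\le\eta_0$ and $\sum\eta_j=\infty$. All earlier gains are admissible.*

*(b) If $\delta<1$, there are stabilizing gains for which (5) diverges from almost every initial critic.*

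**Proof:** Fix $t_1\in(0,1)$. For small $\gamma>0$ consider

$$\chi_t(\lambda)=\lambda^3+2\gamma t\lambda^2+\big(1+\gamma^2((1+t_1)t-t_1)\big)\lambda+\gamma t.$$

The coefficients are affine in $t$. Hence there are a companion pair $(A,B)$ and a gain $\bar K$ such that $A_t=A+tB\bar K$ has characteristic polynomial $\chi_t$.

Uniformly for $t\in[0,2]$, the roots are a real number $\ell_t=O(\gamma)$ and a conjugate pair $\sigma_t,\bar\sigma_t$, with

$$\sigma_t=i-\gamma t/2+O(\gamma^2).$$

For a cubic $\lambda^3+c_2\lambda^2+c_1\lambda+c_0$, the product of $1-\lambda\lambda'$ over its three pairs of roots is $1-c_1+c_0c_2-c_0^2$. Here this gives

$$(1-|\sigma_t|^2)\,|1-\ell_t\sigma_t|^2=\gamma^2(t-1)(t-t_1). \tag{20}$$

So $A_t$ is stable for $t\in[0,t_1)\cup(1,2]$. Its spectral radius exceeds one on $(t_1,1)$ and equals one at $t=1$. Take $Q=\varepsilon I$. Since $A$ is stable, the problem lies in $\mathcal P(s)$ for small $\varepsilon>0$.

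For (b), take $t_1=(1-\delta)/2$ and $K=t\bar K$ with $t$ slightly greater than one. Then $K$ is stabilizing, but the product in (6) exceeds one. That product is the spectral radius of the linear part of (5).

For (a), take $t_1=1-\delta/2$. Now $A_{1-\delta}$ is stable, so (6) holds near $\bar K$.

We first check the action iteration. At $\bar K$,

$$B^TGB=(1-\delta)\sum_{k\ge0}(\bar KA_{1-\delta}^kB)(\bar KA_1^kB)+O_\gamma(\varepsilon). \tag{21}$$

The function $\bar K(\lambda I-A_t)^{-1}B=(\chi_0-\chi_1)/\chi_t$ has separated simple poles, with residues $O(\gamma)$. The sum in (21) therefore consists of nine terms $O(\gamma^2)/(1-\lambda\lambda')$, where $\lambda$ is a root of $\chi_{1-\delta}$ and $\lambda'$ is a root of $\chi_1$. Two denominators have modulus $\gamma\delta/2+O(\gamma^2)$, and the others are bounded away from zero. The sum is thus $O(\gamma)$ for fixed $\delta$. Choosing first $\gamma$ and then $\varepsilon$ small, we obtain $|B^TGB|<1$ near $\bar K$.

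Next we find the direction of training. Let $v\ne0$ satisfy $(A+B\bar K)v=\sigma_1v$. Multiply (7) by $v^H$ on the left and $v$ on the right. Since $|\sigma_1|=1$, the terms $v^HGv$ cancel, leaving

$$\delta\,(\bar Kv)^H\,\Phi v=v^HQv+|\bar Kv|^2>0.$$

Hence $D(\bar K)v=\kappa\bar Kv$ for some real $\kappa>0$.

For $K$ near $\bar K$, let $\sigma(K)$ be the eigenvalue of $A+BK$ near $\sigma_1$, and put $\psi(K)=1-|\sigma(K)|^2$. Such a gain is admissible if $\psi(K)>0$ and non-stabilizing otherwise. The derivative of this simple eigenvalue at $\bar K$ in a direction $E$ is a fixed multiple of $Ev$. With (20), this gives

$$\psi'(\bar K)[D(\bar K)]=\kappa\,\psi'(\bar K)[\bar K]>0.$$

By continuity there are $b,C,\eta_0>0$ and a ball of radius $r$ about $\bar K$ on which

$$\|D(K)\|\le C,\qquad \psi(K-\eta D(K))\le\psi(K)-b\eta\quad(0\le\eta\le\eta_0).$$

Take $\|K_0-\bar K\|<r/2$ and $0<\psi(K_0)<br/(2C)$. These conditions define a nonempty open set. As long as $\psi$ stays positive, the sum of the learning rates used is less than $\psi(K_0)/b$, so the iterates stay in the ball. Since $\sum\eta_j=\infty$, some iterate has $\psi\le0$. ∎

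### 3.7 Discussion on the Scope of the Bounds

*Controllable plants.* The added modes in Claim 4 are uncontrollable. The local instability in Claim 5(a) does not depend on this. Construct the example with a slightly smaller $s$ and perturb $(A,B)$ to a controllable pair. The eigenvalues of $M$ vary continuously, so the instability persists. The exact bounds in Claims 5(b) and 5(c) are asserted only for the unperturbed plants.

*Gradient training.* Let $\Sigma_K=\sum_k(A+BK)^k((A+BK)^k)^T$ and $\Delta=\delta I$. Backpropagation with the scaled Jacobian over an infinite horizon produces the field $2\Phi(K)\Sigma_K$. This is the gradient of $\mathcal E$ when $\delta=0$, and it corresponds to the modification in [4][5] when $\delta=1$. Its derivative at $K_*$ is $E\mapsto2WM(E)\Sigma_{K_*}$.

The same threshold applies to this field. If $\delta(1+s)<1$, then (17) gives $\operatorname{tr}(E^TWM(E)\Sigma_{K_*})>0$ for $E\ne0$, so small steps converge locally. If $\delta(1+s)>1$, take the problem of Claim 5(a) with $\mu_1<0$. Every nonzero $E=\iota(e)$ is then an eigenvector of the derivative, with the negative eigenvalue $2s^2\mu_1/(1-|\sigma_1|^2)$. Along these directions, the angle between the modified and true gradients tends to $180^\circ$ as $E\to0$.

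*Partially trained critics.* Our lower bounds require the critic to be trained to convergence. If each fully trained action network is followed by only one step of (5), started from the previous critic, then $\Delta$ cancels and the procedure is value iteration.

## 4 Conclusions

For linear quadratic problems with fully trained critics, the guarantees of [1] respond differently to an error in the controller Jacobian. Preservation of stability and quadratic convergence can both be lost under arbitrarily small errors. Local convergence survives with suitable damping when $\delta<1/(1+s)$, and can fail for every learning rate when $\delta>1/(1+s)$.

For the problems that satisfy the action condition of [1] at the optimum, the tolerance is therefore exactly $\sqrt2-1$ with damping, and half of that without it. Omitting the Jacobian exceeds the tolerance for every $s>1$.
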